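# The Sharp Tail of the General Elliptical Potential, with an Application to Linear Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamidi and Bayati extended the elliptical potential lemma to arbitrary bounded priors and finite-variance noise, at the price of turning a pathwise inequality into one that holds in expectation. We determine how much of the pathwise statement can be recovered. In dimension $d$, with $L=1+\log(1+T/d^2)$ and $B=\log(1/\delta)$, the worst-case $(1-\delta)$-quantile of the potential after $T$ rounds is
$$\min\Big\{T,\ \sqrt{TB},\ dL+d\sqrt{LB}+\sqrt d\,B\Big\}$$
up to absolute constants, for all $d$, all $T$ and all $\delta$ below an absolute constant. In particular, the natural additive bound $dL+B$ can fail by a factor of order $\sqrt d$, although it holds for the realized prediction errors. The same tools show that the worst-case $(1-\delta)$-quantile of the regret of linear Thompson sampling is $d\sqrt{T/\delta}$ up to logarithmic factors when $T\ge d^2/\delta$.

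## 1. Introduction

The elliptical potential lemma, which goes back to Lai and Wei (1982), limits the total uncertainty that a learner can encounter in a linear model. For vectors $A_1,A_2,\dots$ in the unit ball of $\mathbb R^d$ and $V_t=dI+\sum_{s<t}A_sA_s^\top$, it reads
$$\sum_{t=1}^T A_t^\top V_t^{-1}A_t\le 2d\log\Big(1+\frac T{d^2}\Big).\tag{1.1}$$
Under a $\mathcal N(0,I/d)$ prior and standard Gaussian noise, $V_t^{-1}$ is the posterior covariance. Then (1.1) bounds the sum of the posterior variances of the measured quantities on every sample path. The refinements of Carpentier et al. (2020) and Zhu et al. (2026) are also pathwise statements about the design matrix.

Hamidi and Bayati (2021) replaced $V_t^{-1}$ by the true posterior covariance $\Gamma_t$. For any prior on the unit ball and any noise of variance at most one, they proved
$$\mathbb E[S_T]\le 2\log\det(I+T\Gamma_1),\qquad\text{where}\quad S_T:=\sum_{t=1}^TA_t^\top\Gamma_tA_t.\tag{1.2}$$
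They also gave an example in which a single observation increases the posterior variance. This raises the question of how far such increases can accumulate. Restarting (1.2) at successive stopping times gives $S_T=O(d\log(1+T)\log(1/\delta))$ with probability $1-\delta$, and we know of no better bound in the literature. By analogy with self-normalized inequalities (Abbasi-Yadkori et al. 2011), one might hope that $\log(1/\delta)$ enters only additively.

Our main contribution is to show that neither form is the right one. Throughout, let
$$L=1+\log(1+T/d^2),\qquad B=\log(1/\delta).$$
We construct examples in which, with probability at least $\delta$, the potential is of order
$$\Psi:=\min\Big\{T,\ \sqrt{TB},\ \sqrt{(dL+B)(dL+dB)}\Big\},\tag{1.3}$$
and we prove a matching upper bound. The last entry of (1.3) is the geometric mean of an additive and a multiplicative bound, and it has order $dL+d\sqrt{LB}+\sqrt d\,B$. For instance, at $T=d^2$ the expected potential is $O(d)$, while its worst-case quantile at $\delta=e^{-d}$ has order $d^{3/2}$.

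The closest tail bounds concern Bayesian prediction over countable model classes. Hutter and Muchnik (2007) bound an exponential moment of the cumulative Hellinger error. Lattimore et al. (2013) bound the cumulative Kullback–Leibler error and expected information gain. Those bounds depend on prior weights, whereas the rate (1.3) comes from the linear geometry.

Our second contribution concerns linear Thompson sampling (LinTS), for which Hamidi and Bayati derived an $O(d\sqrt{T\log T})$ bound on expected regret. For Gaussian-process priors, Takeno and Iwazaki (2026) gave a two-armed example with regret at least $(1/\delta)^c$ with probability $\delta$, for some $c\in(0,1)$, and they improved the exponent of $1/\delta$ in the upper bound. A modified algorithm, Feel-Good Thompson sampling, admits logarithmic dependence on $1/\delta$ (Li et al. 2026). For unmodified LinTS with general priors, we find the joint dependence on $d$, $T$ and $\delta$. Over a wide range of parameters, the worst-case quantile has order exactly $d\sqrt{TL/\delta}$.

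Section 2 treats the potential and Section 3 treats LinTS. The proofs are in Appendices A and B.

## 2. The Tail of the Elliptical Potential for General Distributions

We use the model of Hamidi and Bayati. There is a filtration $(\mathcal F_t)_{t\ge1}$ and a random vector $\Theta\in\mathbb R^d$ with $\|\Theta\|\le1$. The action $A_t$ is $\mathcal F_t$-measurable with $\|A_t\|\le 1$. The outcome $Y_t$ is $\mathcal F_{t+1}$-measurable and satisfies
$$\mathbb E[Y_t\mid\mathcal F_t,\Theta]=\langle\Theta,A_t\rangle,\qquad \operatorname{Var}(Y_t\mid\mathcal F_t,\Theta)\le1.$$
We call such a system an *instance*. A variance bound $\sigma^2>1$ is handled by dividing $A_t$ and $Y_t$ by $\sigma$.

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $\hat\Theta_t=\mathbb E_t\Theta$ and $\Gamma_t=\operatorname{Cov}(\Theta\mid\mathcal F_t)$. Define
$$x_t=\langle A_t,\Theta-\hat\Theta_t\rangle,\qquad v_t=A_t^\top\Gamma_tA_t=\mathbb E_tx_t^2\le1.$$
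We write $\|u\|_W^2=u^\top Wu$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

The only result we take from Hamidi and Bayati (2021) is their variance reduction lemma: in every instance,
$$\mathbb E_t\Gamma_{t+1}\preceq\Gamma_t-\frac{\Gamma_tA_tA_t^\top\Gamma_t}{1+v_t}.\tag{2.1}$$

We first control the realized errors $x_t$. The proof combines the Hellinger argument used by Hutter and Muchnik (2007), an influence function in the style of Catoni (2012), and the method of mixtures.

**Lemma 1 (Prediction errors).** *Let $\tau\le\tau'\le T+1$ be stopping times, and let $\theta_0\in\mathbb R^d$ and $W\succ0$ be $\mathcal F_\tau$-measurable. Put $W'=W+\sum_{\tau\le t<\tau'}A_tA_t^\top$. Then*
$$\mathbb E\bigg[\exp\Big(\frac1{28}\sum_{\tau\le t<\tau'}x_t^2-\frac1{56}\|\Theta-\theta_0\|_W^2\Big)\sqrt{\frac{\det W}{\det W'}}\ \bigg|\ \mathcal F_\tau\bigg]\le1.$$

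Taking $\tau=1$, $\tau'=T+1$, $\theta_0=0$ and $W=dI$ gives
$$\sum_{t=1}^Tx_t^2\le14dL+28B\quad\text{with probability at least }1-\delta.\tag{2.2}$$
So the realized errors do have an additive tail. Their conditional expectations $v_t$ behave differently, because the posterior can keep substantial weight on hypotheses that later prove false.

To bound the $v_t$, we measure $\Gamma_t$ against a design matrix that forgets old data. Forgetting is what yields the exact powers of $L$. Discounted designs appear in Russac et al. (2019), and determinant-triggered epochs in Abbasi-Yadkori et al. (2011).

Start from $Q_1(\theta)=d\|\theta\|^2$ and $W_1=dI$, and set
$$Q_t^+(\theta)=Q_t(\theta)+\langle A_t,\theta-\hat\Theta_t\rangle^2,\qquad W_t^+=W_t+A_tA_t^\top.$$
The first epoch starts at round 1. Round $t$ *closes* the current epoch, begun at round $\tau$, if $\det W_t^+\ge(3e)^d\det W_\tau$. In that case a new epoch starts with
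$$(Q_{t+1},W_{t+1})=\tfrac13(Q_t^+,W_t^+)+\tfrac23(Q_1,W_1).$$
Otherwise $(Q_{t+1},W_{t+1})=(Q_t^+,W_t^+)$. The function $Q_t$ is a nonnegative quadratic with Hessian $2W_t$, so its minimizer $\theta_t$ satisfies
$$\|\theta-\theta_t\|_{W_t}^2\le Q_t(\theta)\quad\text{for all }\theta.\tag{2.3}$$
Let $w_t=A_t^\top W_t^{-1}A_t$ and $X_t=\operatorname{tr}(W_t\Gamma_t)$. Let $\bar X_j$ be the maximum of $X_t$ over the rounds $t\le T$ of epoch $j$, or zero if there are none.

**Lemma 2 (Discounted design).** *Every instance has the following properties.*

1. *At most $L-1$ of the rounds $1,\dots,T$ close an epoch, and $\sum w_t\le6d$ over each epoch.*
2. *$\mathbb E\exp(Q_t(\Theta)/56)\le Le^{2d}$ for every $t\le T$.*
3. *$\mathbb E\exp\big(\sum_j\bar X_j/224\big)\le e^{2dL}$.*

Combining this lemma with (2.1) gives the upper bound.

**Theorem 1 (High-probability elliptical potential).** *For every instance and every $\delta\le1/e$, we have $S_T\le C\Psi$ with probability at least $1-\delta$.*

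We now describe the examples. Split the $d$ coordinates into $m$ blocks of size $k$, and toss a hidden coin. For each block, show the observer two candidate values. On heads, one candidate in every pair is the true value. On tails, all candidates are decoys.

Testing the candidates produces potential of order $m$. We choose the tests so that their outcomes carry no information about the coin. The same potential therefore accrues on tails, when the observer learns little about $\Theta$. After tails the procedure can be repeated, up to $k^2$ times. An event of probability about $2^{-k^2}$ thus produces potential of order $k^2m=kd$, which is the term $d\sqrt B$.

Running the procedure at several scales gives $d\sqrt{LB}$. Restoring the prior by rejection sampling and starting again gives $\sqrt d\,B$. Hiding a parameter-dependent vector among identically distributed decoys is also central to the regret lower bounds of Jin (2026). Geometric scales were used to extract a logarithm by Li et al. (2019).

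**Lemma 3 (Examples).** *There are absolute constants $c_1,C_1>0$ such that the following instances, with outcomes in $\{-1,1\}$, exist for all positive integers $k,m,J,R$.*

1. *An instance of dimension $km$ and horizon at most $5^{J-1}(km)^2$ whose potential is at least $c_1Jk^2m$ with probability at least $e^{-C_1Jk^2}$. When $k=1$, this probability is at least $e^{-C_1}$.*
2. *An instance of dimension $k^2$ and horizon $Rk^4$ whose potential is at least $c_1Rk^3$ with probability at least $e^{-C_1Rk^2}$.*

These two families cover every regime of (1.3).

**Theorem 2 (Matching lower bound).** *There is an absolute constant $\delta_0>0$ such that, for all $d,T\ge1$ and $\delta\le\delta_0$, some instance with outcomes in $\{-1,1\}$ satisfies*
$$\mathbb P(S_T\ge c\Psi)\ge\delta.$$

**Remark 1.** The examples put side information into $\mathcal F_t$, as the model allows. This information can instead be carried by the noise. Encode each message as a number $s\in(0,1]$, and insert a round with action $0$ and outcome $\pm s$ with a fair sign. The horizon at most doubles, and the filtration is then generated by the outcomes alone. We make no claim about the narrower model of independent Gaussian noise with no side information.

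## 3. Linear Thompson Sampling

In round $t$ the learner sees a compact subset $\mathcal A_t$ of the unit ball. Let $\mathcal G_t$ be generated by $\mathcal A_t$ and the past action sets, actions and outcomes. LinTS draws $\tilde\Theta_t$ from the law of $\Theta$ given $\mathcal G_t$ and plays a maximizer $A_t$ of $\langle\tilde\Theta_t,\cdot\rangle$ over $\mathcal A_t$. Let $A_t^\star$ maximize $\langle\Theta,\cdot\rangle$ under the same tie-breaking rule. We assume the model of Section 2 with $\mathcal F_t=\sigma(\mathcal G_t,A_t)$, and we define
$$\operatorname{Reg}_T=\sum_{t=1}^T\langle\Theta,A_t^\star-A_t\rangle.$$
All probabilities include the draw of $\Theta$ from the prior.

The upper bound below follows from Lemma 2 and the posterior-matching argument of Russo and Van Roy (2014). The lower bound again uses actions that carry no information about a hidden coin. This time the coin rarely lands heads, so LinTS rarely explores.

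**Theorem 3.**

1. *For every prior and every $\delta\le 1/e$, with probability at least $1-\delta$,*
$$\operatorname{Reg}_T\le C\sqrt{\frac{dTL\,\big(d+\log(L/\delta)\big)}{\delta}}.$$
2. *There is an absolute constant $\delta_1>0$ such that, for $d\ge17$, $\delta\le\delta_1$ and $T\ge d^2/\delta$, some problem with outcomes in $\{-1,1\}$ satisfies, with probability at least $\delta$,*
$$\operatorname{Reg}_T\ge c\,d\sqrt{\frac{T\log(e+\delta T/d^2)}{\delta}}.$$

**Remark 2.** If in addition $d\ge\log(L/\delta)$ and $T\ge d^2/\delta^2$, both bounds have order $d\sqrt{TL/\delta}$. Thus the factor $1/\delta$ that Markov's inequality attaches to the bound of Hamidi and Bayati can be reduced to $1/\sqrt\delta$, and no further.

**Remark 3.** The example in part 2 uses no side information. Its action sets are functions of past actions and outcomes, and LinTS is given the true prior and likelihood.

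## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Brascamp, H. J., Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Carpentier, A., Vernade, C., Abbasi-Yadkori, Y. (2020). The elliptical potential lemma revisited. arXiv preprint.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Hamidi, N., Bayati, M. (2021). The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987.
- Hutter, M., Muchnik, A. (2007). On semimeasures predicting Martin-Löf random sequences. *Theoret. Comput. Sci.* 382.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
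- Lai, T. L., Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- Lattimore, T., Hutter, M., Sunehag, P. (2013). Concentration and confidence for discrete Bayesian sequence predictors. arXiv:1307.0127.
- Li, X., Zhao, Q., Gu, Q. (2026). High-probability regret bounds for Feel-Good Thompson sampling. arXiv:2610.19513.
- Li, Y., Wang, Y., Zhou, Y. (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Russac, Y., Vernade, C., Cappé, O. (2019). Weighted linear bandits for non-stationary environments. *NeurIPS*.
- Russo, D., Van Roy, B. (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.* 39.
- Takeno, S., Iwazaki, S. (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
- Zhu, Y., Duchi, J. C., Van Roy, B. (2026). Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

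## Appendix A. Proofs for Section 2

### Proof of Lemma 1

The centered outcome $\bar Y_t=Y_t-\langle A_t,\hat\Theta_t\rangle$ satisfies
$$\mathbb E_t\bar Y_t=0,\quad \mathbb E_t\bar Y_t^2\le2,\quad \mathbb E[\bar Y_t\mid\mathcal F_t,\Theta]=x_t,\quad \mathbb E[\bar Y_t^2\mid\mathcal F_t,\Theta]\le5.$$
Let $h(s)=s+\sqrt{1+s^2}$. Then $h(s)h(-s)=1$ and $0<h(s)\le1+s+s^2/2$. For $u\in\mathbb R^d$, put $z_t=\langle A_t,u-\hat\Theta_t\rangle$. With products and sums over $\tau\le t<\tau'$, define
$$M(u)=\prod h\Big(\frac{z_t\bar Y_t}7\Big)e^{-z_t^2/49},\qquad M'(u)=\prod h\Big(-\frac{z_t\bar Y_t}7\Big)e^{z_tx_t/7-5z_t^2/98}.$$
Each factor of $M$ has mean at most one given $\mathcal F_t$. Each factor of $M'$ has mean at most one given $(\mathcal F_t,\Theta)$. Hence $\mathbb E[M(u)\mid\mathcal F_\tau]\le1$ and $\mathbb E[M'(u)\mid\mathcal F_\tau,\Theta]\le1$. Since $z_t-x_t=\langle A_t,u-\Theta\rangle$, we also have
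$$M(u)M'(u)=\exp\sum\Big(\frac{z_tx_t}7-\frac{z_t^2}{14}\Big)=\exp\Big(\frac1{14}\sum x_t^2-\frac1{14}\|u-\Theta\|_{W'-W}^2\Big).$$

Let $\phi$ be the density of $\mathcal N(0,14W^{-1})$ and set
$$\mathcal I=\int\sqrt{\phi(u-\theta_0)M(u)\cdot\phi(u-\Theta)M'(u)}\,du.$$
The inequality $\sqrt{ab}\le(a+b)/2$ and Tonelli's theorem give $\mathbb E[\mathcal I\mid\mathcal F_\tau]\le1$. Substituting $s=u-\Theta$ gives
$$\mathcal I=\exp\Big(\frac1{28}\sum x_t^2-\frac1{56}\|\Theta-\theta_0\|_W^2\Big)\int\phi(s)\,e^{-\|s\|_{W'-W}^2/28}\,e^{-s^\top W(\Theta-\theta_0)/28}\,ds.$$
Averaging over $s$ and $-s$ replaces the last exponential by a hyperbolic cosine, which is at least one. The remaining Gaussian integral equals $\sqrt{\det W/\det W'}$. ∎

### Proof of Lemma 2

*Part 1.* By induction, $dI\preceq W_t\preceq dI+\sum_{s<t}A_sA_s^\top$. Thus $w_t\le1$, and $\det W_t\le(1+T/d^2)^d\det W_1$ for $t\le T+1$. From the start of one epoch to the start of the next, the determinant grows by a factor of at least $3^{-d}(3e)^d=e^d$. So there are at most $L-1$ closings.

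Within an epoch,
$$\prod(1+w_t)\le2(3e)^d\le e^{3d},\tag{A.1}$$
because only the last round can cross the threshold. The bound $w\le2\log(1+w)$ on $[0,1]$ now gives $\sum w_t\le6d$.

*Part 2.* Let $\tau_j$ be the first round of epoch $j$, truncated at $T+1$. These are stopping times, and $\tau_{\lfloor L\rfloor+1}=T+1$. On $\{\tau_j\le T\}$, put
$$\Delta_j=\sum_{\tau_j\le t<\tau_{j+1}}x_t^2,\qquad \xi_j=Q_{\tau_j}(\Theta)+\Delta_j.$$
Put $\xi_j=0$ otherwise, and let $\xi_0=0$. On $\{\tau_j\le T\}$ we have $Q_{\tau_j}(\Theta)\le\xi_{j-1}/3+d$. On the same event, Lemma 1, (2.3) and (A.1) give
$$\mathbb E\big[e^{\Delta_j/28-Q_{\tau_j}(\Theta)/56}\mid\mathcal F_{\tau_j}\big]\le e^{3d/2}.$$
The quantity $\xi_j/56$ is the average of $\Delta_j/28-Q_{\tau_j}(\Theta)/56$ and $3Q_{\tau_j}(\Theta)/56$. Since $3/4+3/112<1$, the Cauchy–Schwarz inequality yields
$$\mathbb E[e^{\xi_j/56}\mid\mathcal F_{\tau_j}]\le e^d\,\mathbb E[e^{\xi_{j-1}/56}\mid\mathcal F_{\tau_j}]^{1/2}.\tag{A.2}$$
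This also holds trivially on $\{\tau_j=T+1\}$. By Jensen's inequality and induction, $\mathbb Ee^{\xi_j/56}\le e^{2d}$. Since $Q_t(\Theta)\le\xi_j$ whenever $t$ lies in epoch $j$, summing over $j\le L$ proves part 2.

*Part 3.* Let $U_0=1$ and
$$U_j=\max_{\tau_j\le t\le\tau_{j+1}}\mathbb E_te^{\xi_j/56}\ge1,$$
which is $\mathcal F_{\tau_{j+1}}$-measurable. For a nonnegative martingale started at $M_0$, integrating the maximal inequality gives $\mathbb E\sqrt{\max_t M_t}\le2\sqrt{M_0}$. Together with (A.2), this shows
$$\mathbb E[U_j^{1/2}\mid\mathcal F_{\tau_j}]\le2e^{d/2}U_{j-1}^{1/4}\le e^{2d}U_{j-1}^{1/4}.$$
Hence $e^{-2dj}U_j^{1/2}\prod_{i<j}U_i^{1/4}$ is a supermartingale in $j$, and $\mathbb E\prod_{j\le L}U_j^{1/4}\le e^{2dL}$. On the $\mathcal F_t$-measurable event that $t\le T$ lies in epoch $j$,
$$X_t\le\mathbb E_t\|\Theta-\theta_t\|_{W_t}^2\le\mathbb E_t\xi_j\le56\log U_j.$$
So $e^{\bar X_j/224}\le U_j^{1/4}$, which proves part 3. ∎

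### Proof of Theorem 1

It suffices to prove each of the three bounds in (1.3) separately. The first follows from $v_t\le1$.

For the second, take traces in (2.1). Since $v_t\le\|\Gamma_tA_t\|$ and $\operatorname{tr}\Gamma_t\le1$,
$$\mathbb E_t[1+\operatorname{tr}\Gamma_{t+1}]\le1+\operatorname{tr}\Gamma_t-v_t^2/2\le(1+\operatorname{tr}\Gamma_t)e^{-v_t^2/4}.$$
Thus $\mathbb E\exp(\sum_tv_t^2/4)\le2$. With probability at least $1-\delta$, we get $S_T\le(T\sum_tv_t^2)^{1/2}\le2\sqrt{T\log(2/\delta)}$.

For the third, let $q_t=\|\Gamma_tA_t\|_{W_t}^2$. The Cauchy–Schwarz inequality gives $v_t\le\sqrt{q_tw_t}$. Applying it again,
$$S_T^2\le\Big(\sum_{t=1}^T\frac{q_t}{X_t+d}\Big)\Big(\sum_{t=1}^Tw_t(X_t+d)\Big).\tag{A.3}$$
By parts 1 and 3 of Lemma 2, with probability at least $1-\delta/2$, the second factor is at most
$$6d\sum_{j\le L}(\bar X_j+d)\le Cd(dL+B).$$

For the first factor, (2.1) and $v_t\le w_t+q_t/4$ imply
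$$\mathbb E_t\operatorname{tr}(W_t^+\Gamma_{t+1})\le X_t+v_t-q_t/2\le X_t+w_t-q_t/4.$$
Let $\kappa_t$ be the indicator that round $t$ closes an epoch. It is $\mathcal F_t$-measurable, and $\operatorname{tr}\Gamma_{t+1}\le1$ gives $X_{t+1}+d\le e^{\kappa_t}(\operatorname{tr}(W_t^+\Gamma_{t+1})+d)$. Therefore
$$\mathbb E_t[X_{t+1}+d]\le(X_t+d)\exp\Big(\kappa_t+\frac{w_t}d-\frac{q_t}{4(X_t+d)}\Big).$$
We have $X_1\le d$, $\sum_t\kappa_t\le L-1$ and $\sum_tw_t/d\le6L$. Iterating gives
$$\mathbb E\exp\Big(\sum_{t=1}^T\frac{q_t}{4(X_t+d)}\Big)\le e^{7L}.$$
So the first factor in (A.3) is at most $C(L+B)$ with probability at least $1-\delta/2$. A union bound completes the proof. ∎

### Proof of Lemma 3

In all our examples, $Y_t\in\{-1,1\}$ is drawn with mean $\langle\Theta,A_t\rangle$ given everything generated before it. We begin with two facts about such outcomes.

**Fact 1.** *Suppose $Y\in\{-1,1\}$ and $\mathbb E[Y\mid Z]=o+\langle a,Z\rangle\in[-\frac12,\frac12]$, where $Z$ has covariance $\Sigma$. Then*
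$$\operatorname{tr}\Sigma-\mathbb E\operatorname{tr}\operatorname{Cov}(Z\mid Y)=\mathbb E\big\|\mathbb E[Z\mid Y]-\mathbb EZ\big\|^2\le\tfrac43\|\Sigma a\|^2.$$

Indeed, $\mathbb E[Z\mid Y]$ is affine in the binary variable $Y$. It therefore equals $\mathbb EZ+\Sigma a\,(Y-\mathbb EY)/\operatorname{Var}Y$, and $\operatorname{Var}Y\ge3/4$.

Let $\nu$ be the standard normal law conditioned on $[-1,1]$. Its variance is $0.29\ldots>1/4$.

**Fact 2.** *Let $Z\sim\nu^{\otimes k}$. Suppose we observe binary outcomes with means $o_t+\langle a_t,Z\rangle\in[-\frac12,\frac12]$, where $(o_t,a_t)$ is determined by earlier outcomes and by observed randomness independent of $Z$. Then the posterior covariance $\Sigma$ of $Z$ satisfies*
$$\Sigma\preceq I,\qquad \mathbb E\operatorname{tr}\Sigma\ge\frac k4-\frac43\,\mathbb E\sum_t\|a_t\|^2.$$

The likelihood is a product of positive affine functions on the cube. So the posterior density is $e^{-\|z\|^2/2}$ times a log-concave function. Every density of this form has covariance at most $I$ (Brascamp and Lieb 1976). Summing Fact 1 over the rounds gives the second claim.

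**Step 1: the prior and the schedule.** We first assume that $k=1$ or $k\ge k_0:=2^{36}$. Put
$$D=km,\qquad r_j=2^{-j-1}/\sqrt D,\qquad \rho_j=4r_j\sqrt k,\qquad N_j=\rho_j^{-2}=4^{j-1}m.$$
The parameter has $m$ blocks,
$$\Theta_g=\sum_{j=1}^Jr_jZ_g^{(j)}\in\mathbb R^k,\qquad g=1,\dots,m,$$
where the *layers* $Z_g^{(j)}$ are independent with law $\nu^{\otimes k}$. Then $\|\Theta\|\le1/2$.

There are $J$ stages. At the start of stage $j$, all layers with index below $j$ are revealed. Each stage has $k^2$ phases. A phase of stage $j$ visits the blocks in turn and plays $N_j$ actions supported on each block. The horizon is $k^2m\sum_jN_j\le5^{J-1}D^2$.

During stage $j$, each $\Theta_g$ is confined to a known cube of diameter at most $\rho_j$. So $v_t\le\rho_j^2$, and the sum of these bounds over all rounds is $Jk^2m$.

**Step 2: the phases.** If $k=1$, the action on block $g$ is the $g$th basis vector, and there are no coins or candidates.

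If $k\ge k_0$, each phase has its own independent fair coin, which is revealed at the end of the phase. Once heads has been revealed, all later actions are zero. Suppose all earlier coins were tails. At the start of the phase the posterior is a product $\bigotimes_g\pi_g$. This holds because each outcome involves one block, and the candidates defined next carry no information on tails.

For each block $g$, we now show a pair $(H_g,H_g')$, generated independently across blocks:

- On tails, both entries are fresh independent draws from $\pi_g$.
- On heads, a uniformly chosen entry equals $\Theta_g$, and the other is a fresh draw from $\pi_g$.

The pairs have the same joint law in both cases, so the coin remains fair after they are shown. Given heads and the pairs, the blocks are independent and uniform on their pairs.

Consider a round $t$ spent on block $g$, and drop the indices $g$ and $j$. Let $\mu$ and $\Sigma$ be the mean and covariance of $\pi_g$. Put $u=H-\mu$ and $u'=H'-\mu$, both of norm at most $\rho$. Define
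$$\mu_t=\mathbb E[\Theta_g\mid\mathcal F_t,\text{tails}],\qquad p_t=\mathbb P(\Theta_g=H\mid\mathcal F_t,\text{heads}).$$
We play $A_t=(\alpha u+\alpha'u')/(2\rho)$, where the unit vector $(\alpha,\alpha')$ is chosen measurably so that
$$\big\langle A_t,\ p_tH+(1-p_t)H'-\mu_t\big\rangle=0.\tag{A.4}$$
This is one homogeneous linear equation in two unknowns, so a solution exists. Moreover,
$$\|A_t\|^2\le\frac12,\qquad A_tA_t^\top\preceq\frac{uu^\top+u'u'^\top}{4\rho^2}.\tag{A.5}$$

By (A.4), the binary outcome $Y_t$ has the same conditional mean on heads as on tails, and hence the same conditional law. So the entire record of the phase has the same law in both cases, and the coin stays fair throughout. With $z_t=\langle A_t,H-H'\rangle$, the law of total variance gives
$$v_t\ge\tfrac12p_t(1-p_t)z_t^2.\tag{A.6}$$

**Step 3: uncertainty survives on tails.** Let $\mathbb P^0$ and $\mathbb E^0$ denote conditioning on all coins being tails. For $k=1$, let $\mathbb P^0=\mathbb P$. We claim that, at any time in stage $j$, the posterior covariance $\Sigma$ of $\Theta_g$ under $\mathbb P^0$ satisfies
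$$\Sigma\preceq\frac{\rho_j^2}{8k}I,\qquad \mathbb E^0\operatorname{tr}\Sigma\ge\frac{\rho_j^2}{128}.\tag{A.7}$$
For the first bound, apply Fact 2 to the stacked unrevealed layers of block $g$. This gives $\Sigma\preceq\sum_{i\ge j}r_i^2I\preceq2r_j^2I$.

For the second, condition on all layers other than $Z_g^{(j)}$, which can only reduce the expected variance. Fact 2 applies to $Z_g^{(j)}$ with $\|a_t\|\le r_j$ in at most $\frac43k^2N_j$ rounds, and $a_t=0$ in the others. Since $r_j^2N_j=1/(16k)$, we obtain $\mathbb E^0\operatorname{tr}\Sigma\ge r_j^2(k/4-k/9)\ge r_j^2k/8$.

**Step 4: every round contributes.** We show that $\mathbb E^0v_t\ge2^{-42}\rho^2$ in each round. Here $v_t$ is still the variance under the actual posterior. For $k=1$ this follows from (A.7), so let $k\ge k_0$.

First, $p_t$ often stays away from $0$ and $1$. Given heads, it is a martingale that equals $1/2$ in the block's first round. Since $z_t^2\le\rho^2/2$, Fact 1 bounds the second moment of each increment by $\frac43\cdot\frac1{16}\cdot\frac{\rho^2}2=\rho^2/24$. There are at most $\rho^{-2}$ increments. By Chebyshev's inequality, the event $\mathcal E_t=\{|p_t-\frac12|\le\frac13\}$ has probability at least $1/2$ given heads, the pairs and the earlier phases. By Step 2, the same holds given tails. On $\mathcal E_t$, (A.6) gives $v_t\ge z_t^2/16$.

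Next we bound $|z_t|$ from below. Let $G$ be the Gram matrix of $u,u'$, and put $\eta_t=\langle A_t,\mu_t-\mu\rangle$. By (A.4),
$$\frac1{2\rho}G\binom{\alpha}{\alpha'}=\binom{\langle A_t,u\rangle}{\langle A_t,u'\rangle}=\eta_t\binom11+z_t\binom{1-p_t}{-p_t}.$$
Since $\lambda_{\min}(G)\ge\det G/(2\rho^2)$, it follows that
$$|z_t|\ge\frac{\det G}{4\rho^3}-\sqrt2\,|\eta_t|.\tag{A.8}$$
Given the earlier phases, $u$ and $u'$ are independent and centered, with covariance $\Sigma$. By (A.7) and Jensen's inequality,
$$\mathbb E^0\det G=\mathbb E^0\big[(\operatorname{tr}\Sigma)^2-\operatorname{tr}(\Sigma^2)\big]\ge\Big(2^{-14}-\frac1{64k}\Big)\rho^4\ge2^{-15}\rho^4.$$
Given tails, the pairs and the earlier phases, $\mu_t$ is a conditional expectation of $\Theta_g\sim\pi_g$. It therefore has mean $\mu$ and covariance at most $\Sigma$. By (A.5) and (A.7), $\mathbb E^0\eta_t^2\le\rho^2/(16k)$.

Now multiply (A.8) by $\mathbf 1_{\mathcal E_t}$ and take expectations:
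$$\mathbb E^0\big[|z_t|\mathbf 1_{\mathcal E_t}\big]\ge2^{-18}\rho-\frac{\rho}{2\sqrt k}\ge2^{-19}\rho.$$
By Jensen's inequality, $\mathbb E^0v_t\ge\frac1{16}(2^{-19}\rho)^2=2^{-42}\rho^2$.

**Step 5: part 1.** The total potential $S$ satisfies $0\le S\le Jk^2m$ and $\mathbb E^0S\ge2^{-42}Jk^2m$. Hence
$$\mathbb P^0\big(S\ge2^{-43}Jk^2m\big)\ge2^{-43}.\tag{A.9}$$
For $k\ge k_0$, all coins are tails with probability $2^{-Jk^2}$. For $k=1$ there are no coins. For $1<k<k_0$, use the construction with $km$ blocks of size one, which loses a factor of at most $k_0$ in the potential. This proves part 1.

**Step 6: part 2.** Take $J=1$, again with $k=1$ or $k\ge k_0$. One run lasts $D^2$ rounds and reveals no layer. If all its coins are tails, the final posterior is the prior reweighted by
$$\ell(\theta)=\prod_t\big(1+Y_t\langle A_t,\theta\rangle\big).$$
We claim that, with extrema taken over the support of the prior,
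$$\mathbb E^0\log\frac{\max\ell}{\min\ell}\le D.\tag{A.10}$$

Let $V=\sum_tA_tA_t^\top$, which is block diagonal with blocks $V_g$. Let $\zeta=\sum_t(Y_t-\langle A_t,\Theta\rangle)A_t$, so that $\sum_tY_tA_t=\zeta+V\Theta$. On the support of the prior, $\|\theta\|\le1/4$ and $\|\theta_g\|^2\le1/(16m)$. Using $|\log(1+s)-s|\le s^2$ for $|s|\le1/2$, we get
$$|\log\ell(\theta)|\le|\langle\zeta,\theta\rangle|+|\theta^\top V\Theta|+\theta^\top V\theta\le\frac{\|\zeta\|}4+\frac1{8m}\sum_g\|V_g\|_{\rm op}.$$
Orthogonality of martingale increments gives $\mathbb E^0\|\zeta\|\le D$.

It remains to show that $\mathbb E^0\|V_g\|_{\rm op}\le D$. For $k=1$ we have $V_g=D$. For $k\ge k_0$, (A.5) bounds $V_g$ by a sum of $k^2$ matrices $m(uu^\top+u'u'^\top)/(4\rho^2)$, one for each phase. Each has Frobenius norm at most $m/2$. By (A.7), each has conditional mean at most $\frac m{16k}I$. Bounding the centered sum in Frobenius norm gives
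$$\mathbb E^0\|V_g\|_{\rm op}\le\frac{km}{16}+\frac{km}2\le D.$$
This proves (A.10).

At the end of an all-tails run, reveal one more bit, which equals $1$ with probability $\min\ell/\ell(\Theta)$. Given that the bit is $1$, Bayes' rule shows that the posterior is exactly the prior. In that case, repeat the run with the same $\Theta$ and fresh coins. Otherwise play zero from then on.

Call a run successful if all its coins are tails, its potential is at least $2^{-43}k^2m$, and its bit is $1$. By (A.9), (A.10) and Markov's inequality, a run succeeds with probability at least
$$2^{-k^2}\cdot2^{-44}\cdot\exp(-2^{44}D).$$
The same bound holds conditionally on earlier successes, because each success restores the prior. Taking $m=k$ and $R$ runs proves part 2. For $1<k<k_0$, use $k^2$ blocks of size one instead. ∎

### Proof of Theorem 2

Instances can be padded with zero coordinates and zero actions. If $d>\sqrt T$, replacing $d$ by $\lfloor\sqrt T\rfloor$ reduces $\Psi$ by a factor of at most two, since the third entry of (1.3) is then at least $\frac12\sqrt{TB}$. So we assume $d^2\le T$.

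Let $\delta_0=e^{-C_1}$ and $b=\lfloor B/C_1\rfloor\ge1$, so that $b\asymp B$. Say that a value is *attained* if, in some instance, $S_T$ is at least a constant multiple of it with probability at least $e^{-C_1b}\ge\delta$. It suffices to attain $T$, or $\sqrt{Tb}$, or each of the three values $dL$, $d\sqrt{Lb}$ and $\sqrt d\,b$.

If $b\ge T$, part 2 of Lemma 3 with $k=1$ and $R=T$ attains $T$. Assume from now on that $b<T$.

Let $J=1+\lfloor\log_5(T/d^2)\rfloor\asymp L$. Part 1 of Lemma 3 with $k=1$ and $m=d$ attains $dL$. If $b\ge J$, part 1 with $k=\min\{d,\lfloor\sqrt{b/J}\rfloor\}$ and $m=\lfloor d/k\rfloor$ attains
$$\min\{d^2L,\ d\sqrt{Lb}\}.\tag{A.11}$$
If $b<J$, then (A.11) is $\lesssim dL$, so it is attained as well.

When $b\le d$, we have $\sqrt d\,b\le d\sqrt{Lb}\le d^2L$, and the proof is complete.

When $d<b<T$, apply part 2 with $k=\lfloor\sqrt{\min\{d,T/b\}}\rfloor$ and $R=\lfloor b/k^2\rfloor$. The horizon is at most $bk^2\le T$, and the value attained is $bk\asymp\min\{\sqrt d\,b,\sqrt{Tb}\}$. If this minimum is $\sqrt{Tb}$, we are done. Otherwise $\sqrt d\,b$ is attained. The remaining value $d\sqrt{Lb}$ equals (A.11) when $b\le d^2L$, and it is smaller than $\sqrt d\,b$ when $b>d^2L$. ∎

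## Appendix B. Proofs for Section 3

### Proof of Theorem 3, part 1

Since $A_t$ maximizes $\langle\tilde\Theta_t,\cdot\rangle$, the regret in round $t$ is at most $\langle\Theta-\tilde\Theta_t,A_t^\star-A_t\rangle$. Hence $\operatorname{Reg}_T\le\sqrt{F_1F_2}$, where
$$F_1=\sum_{t=1}^T\|\Theta-\tilde\Theta_t\|_{W_t}^2,\qquad F_2=\sum_{t=1}^T\|A_t^\star-A_t\|_{W_t^{-1}}^2.$$
Both $W_t$ and $Q_t$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the pairs $(\Theta,A_t^\star)$ and $(\tilde\Theta_t,A_t)$ have the same law. Part 1 of Lemma 2 therefore gives $\mathbb EF_2\le4\,\mathbb E\sum_tw_t\le24dL$.

By (2.3), $F_1\le2\sum_t(Q_t(\Theta)+Q_t(\tilde\Theta_t))$. Convexity of the exponential and part 2 of Lemma 2 then give $\mathbb E\exp(F_1/(224T))\le Le^{2d}$. By Markov's inequality, with probability at least $1-\delta$,
$$F_1\le224T\big(2d+\log(2L/\delta)\big)\qquad\text{and}\qquad F_2\le48dL/\delta.$$
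Multiplying these bounds proves the claim. ∎

### Proof of Theorem 3, part 2

**The problem.** Set
$$k=d-1,\quad \epsilon=256\delta,\quad J=1+\lfloor\log_8(\delta T/d^2)\rfloor,\quad n=\lfloor T/J\rfloor,$$
$$r_j=\frac{2^{-j-1}}{\sqrt k},\qquad \gamma^2=\frac{kJ}{16\epsilon T},\qquad s_j=\frac\gamma{r_j}.$$
Since $4^{J-1}J\le8^{J-1}\le\delta T/d^2$, we have $s_j\le1/16$ for all $j\le J$.

Let $\vartheta=\sum_{j\le J}r_jZ^{(j)}$ with independent layers $Z^{(j)}\sim\nu^{\otimes k}$. Let $\chi$ be an independent Bernoulli variable with mean $\epsilon$. The parameter is $\Theta=(\chi\vartheta,-1/T)$.

Let $\mathbb P^1$ and $\mathbb E^1$ denote conditioning on $\chi=1$. Let $\mu_t$ be the mean of $\vartheta$ under $\mathbb P^1$ given the history before round $t$. There are $J$ stages of $n$ rounds each, and in stage $j$ the action set is
$$\mathcal A_t=\{0\}\cup\{(a,\tfrac12):\ a\perp\mu_t,\ \|a\|\le s_j\}.$$
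In any leftover rounds, $\mathcal A_t=\{0\}$. All mean rewards lie in $[-\frac12,\frac12]$.

**LinTS rarely explores.** For every available action, the binary outcome has the same conditional mean under $\chi=0$ and $\chi=1$. The posterior probability of $\chi=1$ is therefore always $\epsilon$. When LinTS samples $(0,-1/T)$, its unique best action is $0$. So in each round it plays a nonzero action with conditional probability at most $\epsilon$, including under $\mathbb P^1$.

Let $a_t$ be the first $k$ coordinates of $A_t$, and let $\Pi_t$ be the projection onto $\mu_t^\perp$. Writing $j$ for the stage of round $t$, we have on $\{\chi=1\}$
$$\operatorname{Reg}_T\ge F-F',$$
where
$$F=\sum_{t\le nJ}s_j\min\{\|\Pi_t\vartheta\|,\,2r_j\sqrt k\},\qquad F'=\frac12+\sum_{t\le T}|\langle a_t,\vartheta\rangle|.$$
Put $K=nJ\gamma\sqrt k$. Since $nJ\ge T/2$, we have $K\ge\frac k8\sqrt{TJ/\epsilon}$.

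**The optimal reward is large.** Fix a round $t$ of stage $j$. Let $\Sigma$ be the covariance of $Z^{(j)}$ under $\mathbb P^1$, given $\mathcal G_t$ and the other layers. We have
$$\mathbb E^1\sum_{t'<t}\|r_ja_{t'}\|^2\le\tfrac43\epsilon n\gamma^2\le k/12.$$
Fact 2 gives $\Sigma\preceq I$ and $\mathbb E^1\operatorname{tr}\Sigma\ge k/8$. As $k\ge16$, it follows that $\mathbb E^1\operatorname{tr}(\Pi_t\Sigma)\ge k/8-1\ge k/16$.

Form $\vartheta'$ by resampling $Z^{(j)}$ from this conditional law. Then $\|\Pi_t(\vartheta-\vartheta')\|$ is at most $2r_j\sqrt k$ and has second moment at least $r_j^2k/8$. Its mean is therefore at least $r_j\sqrt k/16$. Since $\Pi_t\vartheta$ and $\Pi_t\vartheta'$ have the same law, the triangle inequality gives
$$\mathbb E^1\min\{\|\Pi_t\vartheta\|,\,2r_j\sqrt k\}\ge r_j\sqrt k/32.$$
Thus $0\le F\le2K$ and $\mathbb E^1F\ge K/32$, which imply $\mathbb P^1(F\ge K/64)\ge1/128$.

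**The collected reward is small.** Under $\mathbb P^1$ the problem is again an instance, and its prediction errors are $x_t=\langle a_t,\vartheta-\mu_t\rangle=\langle a_t,\vartheta\rangle$. Apply Lemma 1 with $W=dI$ and $\theta_0=0$. Jensen's inequality and $\mathbb E^1\sum_t\|A_t\|^2\le\epsilon T$ give
$$\mathbb E^1\sum_tx_t^2\le\frac d2+14d\log\Big(1+\frac{\epsilon T}{d^2}\Big)\le CdJ.$$
The expected number of nonzero $x_t$ is at most $\epsilon T$. By the Cauchy–Schwarz inequality,
$$\mathbb E^1F'\le\frac12+\sqrt{C\epsilon TdJ}\lesssim\epsilon K.$$
For $\delta_1$ small enough, Markov's inequality gives $\mathbb P^1(F'\ge K/128)\le1/256$.

Combining the two estimates,
$$\mathbb P\big(\operatorname{Reg}_T\ge K/128\big)\ge\epsilon/256=\delta.$$
Finally, $J\asymp\log(e+\delta T/d^2)$, so $K\gtrsim d\sqrt{T\log(e+\delta T/d^2)/\delta}$. ∎
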